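\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\setlist[enumerate]{label=\textit{(\roman*)},noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{^\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Enc}{\mathsf{Encode}}
\newcommand{\Dec}{\mathsf{Decode}}
\newcommand{\Rfn}{\mathsf{Refine}}

\title{\bf Exact polynomial-time solution of convex QP problems\\
with $O(n\log(2+m/n)+\log L)$ bits of working memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
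Embedded quadratic programming (QP) solvers are dimensioned by choosing a word length, and the usual certificates ask for more bits as the tolerance tightens or the conditioning worsens.
This article shows that such growth is not inherent to the problem.
We present a deterministic polynomial-time algorithm that solves exactly any convex QP problem with $n$ variables, $m$ linear inequalities and rational data of total length $L$, using $O(n\log(2+m/n)+\log L)$ bits of working memory.
The data are read-only and the solution is sent to a write-only output.
For $m\geq n$, the first term is the order of the number of bits needed to name a set of at most $n$ active constraints.
For box constraints the bound is $O(n+\log L)$: a constant number of bits per variable plus a logarithmic term, whatever the condition number.
The algorithm follows the central path without storing an iterate.
It stores a short combinatorial code from which the orders of magnitude of all the slacks can be recomputed.
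The running time is a polynomial of high degree, so the result establishes what is possible and does not provide a practical solver.
\end{abstract}

\section{Introduction} \label{sec:intro}

A linear model predictive controller (MPC) solves a quadratic programming (QP) problem at every sampling instant, often on a device with little writable memory.
Its designer has to decide how many bits each variable receives and, in a safety-critical application, has to prove that this choice delivers the required accuracy within a known time.
This question is normally studied for one solver at a time.
Here we ask how few bits suffice when the solver can be chosen as well.

Word-length guarantees are available for the fast gradient method \citep{jerez2014} and for dual gradient projection \citep{patrinos2015}.
Our starting point is \citet{krupa2023}, who certify the proximal gradient method on strongly convex box-constrained problems and use formal verification to select its fractional precision.
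Their certificate applies to a tolerance $\epsilon$ only if the error committed in one iteration is below a multiple of $\epsilon/\kappa$, where $\kappa$ is the condition number.
When this error is of the order of the resolution, each variable therefore needs about $\log(\kappa/\epsilon)$ fractional bits.
The certified number of iterations grows linearly with $\kappa$, which can be exponential in the length of the data.

The ellipsoid method \citep{kozlov1980} and interior-point methods \citep{monteiro1989} solve convex QP problems exactly in polynomial time, but they store iterates with polynomially many bits per variable.
At the other extreme, one can enumerate the active sets and test each one with the small-space linear algebra of \citet{berkowitz1984}.
This requires little more memory than one active set, but takes exponential time.
When the objective is a general convex function given by an oracle, a trade-off between time and memory is known to be unavoidable \citep{woodworth2019,marsden2022}.
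Those lower bounds do not cover a QP problem whose data can be read repeatedly.

The closest earlier work that we know is \citet{liu2025}.
They solve linear systems with integer entries bounded by $U$ in randomized polynomial time with $O(n\log(nU))$ bits.
They also solve, to accuracy $\epsilon$, standard-form linear programs with a polynomially conditioned matrix using $O(n\log(nUR/(\epsilon r)))$ bits, where $R$ and $r$ are the outer and inner radii of the program.
Both bounds spend at least $\log n$ bits per variable, and the second grows with the accuracy and the geometry of the problem.
A constant number of bits per unknown is obtained by \citet{bauer2025} in the special setting of multigrid methods.

In this article we show that polynomial time can be attained with the order of memory used to store an active set.
A convex QP problem with $n$ variables, $m$ inequalities and $L$ bits of read-only rational data is solved with $O(S)$ bits of working memory, where
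\begin{equation} \label{eq:S}
    S \doteq n\log(2+m/n)+\log L,
\end{equation}
the solution being written to an output that is never read back (Theorem~\ref{theo:main}).
The result has the following features:
\begin{enumerate}
    \item For box constraints, or whenever $m=O(n)$, the memory is $O(n+\log L)$ bits. The length of the data enters only through an additive logarithm.
    \item The algorithm is deterministic and exact. Its time and memory bounds depend only on $n$, $m$ and $L$, so they hold uniformly over a parametric family of problems.
    \item No assumption is made on conditioning, degeneracy or feasibility. Linear programs are included.
\end{enumerate}

The main difficulty is that a path-following method needs to know the order of magnitude of every slack, and listing these exponents takes of the order of $\log L$ bits for each one.
We prove that, on the central path, they are tied to the data through a forest of large entries in a suitable tableau.
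We then show that this forest can be stored in $O(n)$ bits, instead of the $n\log n$ bits needed for an arbitrary one (Theorem~\ref{theo:code}).
The description of the central path by orders of magnitude appears in \citet{vavasis1996} and \citet{allamigeon2018}, where it is used to count iterations.
The other ideas that we borrow are credited where they are used.

\medskip
\noindent\textbf{Notation:}
Logarithms are in base $2$ unless indicated.
Vector inequalities are componentwise, and $\one$ is the vector of ones.
For index sets $I$ and $J$, $x_J$ is a subvector, $M_{IJ}$ a submatrix, and $I\triangle J$ the symmetric difference.
The determinant of an empty matrix is $1$.
All constants hidden in $O(\cdot)$ are absolute.

\section{Exact arithmetic in limited memory} \label{sec:exact}

We consider the problem
\begin{equation} \label{eq:QP}
    \min_{x\in\R^n}\; f(x)\doteq\tfrac12 x\T Qx+c\T x
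    \quad\text{s.t.}\quad s(x)\doteq Ax-b\geq0,
    \tag{$\mathcal{P}$}
\end{equation}
where $Q$ is symmetric positive semidefinite and $A$ has $m$ rows.
The data are rational and are listed entry by entry in $L$ bits, so that $L\geq n+m$.
Box constraints $\ell\leq x\leq u$ correspond to $m=2n$.

A solver is a deterministic Turing machine with a read-only input and a write-only output.
Its \emph{working memory} is all its remaining storage, including counters, accumulators and the call stack.

\begin{definition} \label{def:lean}
A procedure is \emph{lean} if, given the data of \eqref{eq:QP} and possibly other read-only inputs of length $L^{O(1)}$, it runs in time $L^{O(1)}$ with $O(S)$ bits of working memory.
\end{definition}

The output of a lean procedure can be much longer than its memory.
The following standard observation allows us to use such an output without storing it.

\begin{lemma} \label{lemma:composition}
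The composition of a fixed number of lean procedures is lean.
A loop with $L^{O(1)}$ passes is lean if its body is lean and it carries $O(S)$ bits from one pass to the next.
\end{lemma}

\begin{proof}
Whenever a procedure asks for the $k$-th output bit of another, we rerun the latter and discard its other output bits.
The running times multiply and the memories add, with $O(\log L)$ further bits for $k$.
In a loop we keep the old and the new state, and reuse the rest of the memory.
\end{proof}

A $k$-element subset of $\{1,\dots,m\}$ is stored by writing its gaps in a self-delimiting binary code.
By concavity of the logarithm, this takes
\begin{equation} \label{eq:subset}
    O\big(1+k\log(\mathrm{e}m/k)\big)
\end{equation}
bits, an expression that increases with $k\leq m$.
In particular, a set of $O(n)$ constraints takes $O(S)$ bits.

For arithmetic on long numbers we recall the following result.

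\begin{theorem}[\citealp{chiu2001,hesse2002}] \label{theo:arithmetic}
The sum and the product of a list of binary integers, and the integer quotient of two binary integers, can be computed in polynomial time with working memory logarithmic in the length of the input.
\end{theorem}

We also need determinants.
Splitting a vector into $G$ blocks reduces the memory needed for matrix powering, but the trade-offs of \citet{edenhofer2026} and \citet{chakraborty2026} cost a factor $G^{O(\log n)}$ in time.
We need $G$ of the order of $\log L$, for which this factor is not polynomial.
The proof of the next lemma replaces it by $2^{O(G)}$.

\begin{lemma} \label{lemma:det}
The determinant of an integer matrix of order $\nu$, written in $\Lambda\geq2$ bits, can be computed deterministically in time $\Lambda^{O(1)}$ with $O(\nu+\log\Lambda)$ bits of working memory.
\end{lemma}

\begin{proof}\renewcommand{\qedsymbol}{}
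See Appendix~\ref{app:proofs}.
\end{proof}

\begin{corollary} \label{cor:algebra}
The following operations on rational inputs of length $L^{O(1)}$ are lean:
\begin{enumerate}
    \item sums and products of two matrices, comparisons, and integer parts of logarithms whose base is a power of two;
    \item determinants and inverses of matrices of order $O(n)$, and testing $O(n)$ vectors for linear independence;
    \item computing the coefficients of the polynomial $\det(Z_0+\varepsilon Z_1)$, for $Z_0,Z_1$ of order $O(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fractions are left unreduced, and denominators are cleared by multiplying them together.
Claim \textit{(i)} follows from Theorem~\ref{theo:arithmetic}.
Claim \textit{(ii)} follows from Lemma~\ref{lemma:det}, Cramer's rule and Gram determinants.
For \textit{(iii)}, with integer matrices, evaluate at $\varepsilon=2^a$, where $2^{a-1}$ exceeds the absolute value of every coefficient.
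After adding $\sum_k2^{a-1}2^{ak}$, the digits in base $2^a$ are the coefficients plus $2^{a-1}$.
\end{proof}

We use Lemma~\ref{lemma:composition} and Corollary~\ref{cor:algebra} without further mention.
In every use, the depth to which procedures are nested is an absolute constant.

\section{Path-following method in limited memory} \label{sec:path}

We first work under the following assumption, which provides a starting point and is removed in the proof of Theorem~\ref{theo:main}.
Let $\Gamma$ be the smallest power of two with $\Gamma\geq8m$.

\begin{assumption} \label{ass:start}
We have $m\geq1$, $Q$ is positive definite, and $\one$ is in the range of $A$.
Every entry of $M\doteq AQ^{-1}A\T$ lies in $[\alpha^2/2,3\alpha^2/2]$, for a given integer power $\alpha\geq1$ of $\Gamma$.
\end{assumption}

The constraints are then strictly feasible for every right-hand side, and \eqref{eq:QP} has a unique solution $x^*$.
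For $\mu>0$, let $\bar x$ be the minimizer of $f(x)-\mu\sum_i\ln s_i(x)$, and set $\bar s\doteq s(\bar x)$ and $\bar y_i\doteq\mu/\bar s_i$.
The optimality condition $\nabla f(\bar x)=A\T\bar y$ gives
\begin{equation} \label{eq:central}
    \bar s=M\bar y+h,\qquad h\doteq-AQ^{-1}c-b.
\end{equation}
Together with the convexity of $f$, it also gives
\begin{equation} \label{eq:convexity}
    \frac{f(x)}{\mu}\geq\frac{f(\bar x)}{\mu}+\sum_{i=1}^m\left(\frac{s_i(x)}{\bar s_i}-1\right),\quad\forall x\in\R^n.
\end{equation}

By the KKT conditions, $x^*$ minimizes $f$ on the affine space defined by its active constraints.
Cramer's rule therefore provides a positive integer $\lambda$, which can be taken as a fixed polynomial in $L$, such that $\|h\|_\infty\leq\Gamma^\lambda$, $M_{ii}\leq\Gamma^\lambda$ for all $i$, and every nonzero slack at $x^*$ is at least $\Gamma^{-\lambda}$.

\begin{definition} \label{def:scale}
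A \emph{$K$-scale at $\mu$} is a vector $v\in\R^m$ whose entries are integer powers of $\Gamma$ and satisfy $\Gamma^{-K}\leq v_i/\bar s_i\leq\Gamma^K$ for all $i$.
\end{definition}

\begin{lemma} \label{lemma:path}
Under Assumption~\ref{ass:start}, the following hold:
\begin{enumerate}
    \item The vector $\alpha\sqrt\mu\,\one$ is a $1$-scale at $\mu=\Gamma^{2\lambda+2}$.
    \item A $K$-scale at $\mu$ is a $(K+3)$-scale at $\mu/\Gamma^2$.
    \item If $v$ is a $5$-scale at $\mu\leq\Gamma^{-3\lambda-25}$, then $s_i(x^*)=0$ if and only if $v_i\leq\Gamma^{-\lambda-7}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{(i)} Let $Y=\sum_i\bar y_i$, and note that $\bar y\T\bar s=m\mu$.
If $\alpha^2Y<4\|h\|_\infty$, then \eqref{eq:central} gives $\bar s_i\leq7\|h\|_\infty$, so that $m\mu\leq28\|h\|_\infty^2$.
This is impossible because $\Gamma^2\geq64$.
Thus $\alpha^2Y\geq4\|h\|_\infty$, and \eqref{eq:central} gives $\alpha^2Y/4\leq\bar s_i\leq2\alpha^2Y$.
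It follows that $\alpha^2Y^2/4\leq m\mu\leq2\alpha^2Y^2$, and hence
$\alpha\sqrt{m\mu}/6\leq\bar s_i\leq4\alpha\sqrt{m\mu}$.

\textit{(ii)} Let primes denote quantities at $\mu'=\mu/\Gamma^2$.
Since $M$ is positive semidefinite, $(\bar y-\bar y')\T(\bar s-\bar s')\geq0$.
This reads
\[
    \sum_i\left(\mu\frac{\bar s_i'}{\bar s_i}+\mu'\frac{\bar s_i}{\bar s_i'}\right)\leq m(\mu+\mu')\leq2m\mu,
\]
so both ratios are at most $2m\Gamma^2\leq\Gamma^3$.

\textit{(iii)} From \eqref{eq:convexity} we have $f(\bar x)-f(x^*)\leq m\mu$.
Since $\bar x$ is feasible, this gives $(\bar x-x^*)\T Q(\bar x-x^*)\leq2m\mu$.
By the Cauchy--Schwarz inequality, $|\bar s_i-s_i(x^*)|\leq(2m\mu M_{ii})^{1/2}\leq\Gamma^{-\lambda-12}$.
An active constraint thus has $v_i\leq\Gamma^{-\lambda-7}$.
An inactive one has $\bar s_i\geq\Gamma^{-\lambda-1}$, and so $v_i\geq\Gamma^{-\lambda-6}$.
\end{proof}

We call $\mu$ \emph{admissible} if it is an even power of $\Gamma$ between $\Gamma^{-3\lambda-27}$ and $\Gamma^{2\lambda+2}$.
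Such a number is stored through its exponent.
By Lemma~\ref{lemma:path}, the exponents of all the scales considered below have absolute value $L^{O(1)}$.

The method rests on two results, both proved in Section~\ref{sec:procedures}.
The first improves a rough scale.
The second compresses a good scale, at the price of making it rough again.

\begin{theorem} \label{theo:refine}
Under Assumption~\ref{ass:start}, there is a lean procedure $\Rfn_\mu$ that, given an admissible $\mu$ and an $8$-scale at $\mu$, outputs a $1$-scale at $\mu$.
\end{theorem}

\begin{theorem} \label{theo:code}
Under Assumption~\ref{ass:start}, there are lean procedures $\Enc_\mu$ and $\Dec_\mu$ with the following property.
If $\mu$ is admissible and $v$ is a $1$-scale at $\mu$, then $\zeta=\Enc_\mu(v)$ has $O(n\log(2+m/n))$ bits and $\Dec_\mu(\zeta)$ is a $5$-scale at $\mu$.
\end{theorem}

\begin{algorithm}[t]
\DontPrintSemicolon
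\caption{Path following on codes, under Assumption~\ref{ass:start}} \label{alg:main}
$\mu\gets\Gamma^{2\lambda+2}$,\quad $\zeta\gets\Enc_\mu(\alpha\sqrt\mu\,\one)$\;
\Repeat{$\mu\leq\Gamma^{-3\lambda-25}$}{
    $\zeta\gets\Enc_{\mu/\Gamma^2}\big(\Rfn_{\mu/\Gamma^2}(\Dec_\mu(\zeta))\big)$\;
    $\mu\gets\mu/\Gamma^2$\;
}
$B\gets$ a maximal subset of $\{i:\Dec_\mu(\zeta)_i\leq\Gamma^{-\lambda-7}\}$ with linearly independent rows of $A$\;
Output the minimizer of $f$ subject to $s_B(x)=0$\;
\end{algorithm}

Algorithm~\ref{alg:main} combines these procedures.
Only $\zeta$ and the exponent of $\mu$ are carried from one pass to the next.
The intermediate scales are recomputed whenever they are needed.
The accuracy lost by compression does not accumulate, because each refinement returns a $1$-scale.
This leads to the main result of the article, which does not require Assumption~\ref{ass:start}.

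\begin{theorem} \label{theo:main}
There is a deterministic algorithm that, given read-only access to the rational data of a convex problem \eqref{eq:QP}, reports that it is infeasible, reports that it is unbounded, or writes an exact optimal solution, as a list of fractions, to a write-only output.
It runs in time $L^{O(1)}$ and uses
\[
    O\big(n\log(2+m/n)+\log L\big)
\]
bits of working memory.
\end{theorem}

\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:proofs}.
\end{proof}

The next corollary states the guarantee for fixed-point data, and covers the problems considered by \citet{krupa2023}.

\begin{corollary}[Box-constrained problems] \label{cor:box}
Consider the minimization of $f$ over $\ell\leq x\leq u$, where $Q$ is positive semidefinite, $\ell\leq u$, and the read-only data have $p'$ integer and $q'$ fractional bits.
For any $q\geq q'$, an optimal solution rounded down to $q$ fractional bits can be written to the output in time polynomial in $n$, $p'+q'$ and $q$, with
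$O(n+\log(p'+q'+q))$ bits of working memory.
The rounded point is feasible.
\end{corollary}

\begin{proof}
Take $m=2n$ and pad the input so that $L=\Theta(n^2(p'+q')+q)$.
Apply Theorem~\ref{theo:main} and perform the divisions using Theorem~\ref{theo:arithmetic}.
Rounding down preserves feasibility because $\ell$ is representable with $q$ fractional bits.
\end{proof}

\begin{remark}
For $m\geq n$, there are $2^{\Theta(n\log(2+m/n))}$ sets of at most $n$ constraints.
Up to a constant factor, Theorem~\ref{theo:main} therefore matches the memory needed to hold an arbitrary such set and one pointer into the data.
We do not prove a lower bound for arbitrary solvers, which need not store an active set.
\end{remark}

\section{Obtaining the scales and codes for Algorithm~\ref{alg:main}} \label{sec:procedures}

Throughout this section Assumption~\ref{ass:start} holds and $\mu$ is admissible.
We first describe the refinement.
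We then present a code for forests, and finally apply it to the central path.

\subsection{Refinement of a scale} \label{sec:refine}

Up to a factor $O(m)$, the slack $\bar s_k$ is the largest value of $s_k$ over the feasible points whose cost is within $O(m\mu)$ of the optimum.
For linear programs, this is the comparison with the max central path of \citet{allamigeon2022}.
We estimate that value with the dual active-set method of \citet{goldfarb1983}, whose steps can be carried out while storing only index sets.

Let $g$ be a quadratic function with positive definite Hessian $H$, and let $\psi_i(x)\geq0$, $i=1,\dots,m$, be a feasible system of affine constraints, all with rational data of length $L^{O(1)}$.
We call $B$ a \emph{basis} if the gradients $\nabla\psi_i$, $i\in B$, are linearly independent and the minimizer $x^B$ of $g$ subject to $\psi_B(x)=0$ has nonnegative multipliers.
The empty set is a basis.
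By weak duality, $g(x^B)\leq g(x)$ for every basis $B$ and every feasible $x$.

\begin{lemma} \label{lemma:step}
There is a lean procedure that, given a basis $B$ and an index $k$ with $\psi_k(x^B)<0$, outputs a basis $B'$ with
\[
    g(x^{B'})\geq g(x^B)+\frac{\psi_k(x^B)^2}{2\,\nabla\psi_k\T H^{-1}\nabla\psi_k}.
\]
\end{lemma}

\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:refine}]
Let $v$ be an $8$-scale, $\eta\doteq\Gamma^{-9}$ and $\bar f\doteq f(\bar x)/\mu$.
Define
\[
    g(x)\doteq\frac{f(x)}{\mu}+\eta^2\sum_{i=1}^m\left(\frac{s_i(x)}{v_i}\right)^2.
\]
Then $g(\bar x)\leq\bar f+m\Gamma^{-2}\leq\bar f+1$.
Using \eqref{eq:convexity} and minimizing separately over each value $s_i(x)/v_i$, we also have
\begin{equation} \label{eq:g:lower}
    g(x)\geq\bar f-m\left(1+\frac{\Gamma^{16}}{4\eta^2}\right)\geq\bar f-\Gamma^{35},\quad\forall x\in\R^n.
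\end{equation}

For an index $k$ and a threshold $\tau\geq0$, take $\psi_k=(s_k-\tau)/v_k$ and $\psi_i=s_i/v_i$ for $i\neq k$.
This system is feasible by Assumption~\ref{ass:start}.
A \emph{run} starts from $B=\emptyset$ and applies Lemma~\ref{lemma:step} to an index $i$ with $\psi_i(x^B)<-\eta$, as long as there is one.
Since $H\succeq2\eta^2\nabla\psi_i\nabla\psi_i\T$, we have $\nabla\psi_i\T H^{-1}\nabla\psi_i\leq1/(2\eta^2)$.
Each step therefore increases $g(x^B)$ by at least $\eta^4$.
If the run ends, then \eqref{eq:convexity} and $\eta v_i/\bar s_i\leq1/\Gamma$ give
\begin{equation} \label{eq:g:end}
    g(x^B)\geq\bar f+\tau/\bar s_k-m-1.
\end{equation}

First perform a run with $\tau=0$.
Its values never exceed $g(\bar x)$, so it ends, and its final value $g_0$ satisfies
\[
    \bar f-m-1\leq g_0\leq\bar f+1.
\]
We store its final basis, from which $g_0$ can be recomputed.

To test a pair $(k,\tau)$, perform the corresponding run.
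Reject as soon as $g(x^B)>g_0+m+2$, and accept if the run ends without rejection.
If $\tau\leq\bar s_k$, then $\bar x$ is feasible for the run.
All its values are then at most $\bar f+1\leq g_0+m+2$, so the test accepts.
Conversely, if the test accepts, then \eqref{eq:g:end} gives $\tau/\bar s_k\leq2m+4\leq\Gamma$.

For each $k$, output the largest accepted threshold among $v_k\Gamma^j$, $j=-8,\dots,8$.
This list contains the largest power of $\Gamma$ not exceeding $\bar s_k$.
The output thus lies in $[\bar s_k/\Gamma,\Gamma\bar s_k]$, as required.
By \eqref{eq:g:lower}, every run has $O(\Gamma^{35}\eta^{-4})=m^{O(1)}$ steps.
Only a constant number of bases and counters are stored, so the procedure is lean.
\end{proof}

\subsection{A short code for forests} \label{sec:forest}

The next lemma stores the differences of an integer vector $d$ along a graph that itself depends on $d$.
The decoder knows neither $d$ nor the graph.
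The proof combines the spanning-tree algorithm of \citet{boruvka1926} with two known facts.
An assignment to the nearest site under additive weights is optimal among assignments with the same multiplicities \citep{aurenhammer1998}.
A unique optimal assignment can be read from the power of two that divides a determinant \citep{mulmuley1987}.

\begin{lemma} \label{lemma:forest}
Let $\{1,\dots,\nu\}$, with $1\leq\nu\leq2n$, be partitioned into given sets $I$ and $J$.
Let $d\in\Z^\nu$, and let $w_{ij}\in\Z\cup\{\infty\}$ for $i\in I$, $j\in J$, with all finite values of absolute value $L^{O(1)}$.
Suppose that
\[
    r_{ij}\doteq w_{ij}+d_i-d_j\geq0
\]
for all $i\in I$, $j\in J$, and join $i$ and $j$ by an edge if $r_{ij}\leq3$.
There is a lean procedure that maps $(w,d)$ to a string of $O(\nu)$ bits.
A second lean procedure, given $w$ and this string, finds the connected components of the graph and all differences $d_k-d_l$ within each component.
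\end{lemma}

\begin{proof}
\emph{The string.}
Order the edges lexicographically by $(r_{ij},i,j)$.
We grow a forest in rounds, starting from isolated vertices.
A tree is \emph{open} if some edge leaves it.
In each round, every open tree picks the least edge that leaves it, and all the picked edges are added.
The endpoint inside the picking tree is the \emph{tail} of the pick, and the other endpoint is its \emph{head}.

Let each open tree point to the tree containing its head, which is also open.
Along a sequence of pointers the picked edges cannot increase.
Hence the only cycles of pointers are pairs of trees that pick the same edge.
It follows that the picks create no cycle in the forest, and that the open trees can be given two colors so that each points to a tree of the other color.
Every open tree merges with another, so there are at most $\nu/2^t$ open trees in round $t=0,1,\dots$.
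The final forest spans the components of the graph.

Divide the picks of a round into four classes, according to the color of the picking tree and to whether the tail is in $I$ or in $J$.
Within a class the tails are distinct.
For each class we record the set of tails, the set of heads, the multiplicity of each head in unary, and the value $r_{ij}\in\{0,1,2,3\}$ for each tail.
We do not record which head belongs to which tail.
By \eqref{eq:subset}, round $t$ takes $O((t+1)\nu/2^t)$ bits, and the total is $O(\nu)$.

\emph{Each class determines its edges.}
Consider a class with $k$ tails, all in $J$; the other case is symmetric.
Let $\varphi(j)$ be the head of tail $j$, and let $k_i$ be the multiplicity of head $i$.
Every head of the class has the color opposite to that of the tails, so it lies outside the tree of $j$.
Therefore $\varphi(j)$ is the unique minimizer of
\[
    r_{ij}+\frac{i}{\nu+1}=w_{ij}+\left(d_i+\frac{i}{\nu+1}\right)-d_j
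\]
over the heads $i$ of the class.
Sum this expression over the tails.
The terms other than $w_{ij}$ contribute the same amount to every assignment of tails to heads with multiplicities $k_i$.
Among these assignments, $\varphi$ is thus the unique minimizer of $W(\varphi)\doteq\sum_jw_{\varphi(j)j}$, a cost that does not involve $d$.

\emph{Decoding.}
Add a constant to $w$ so that it is nonnegative, and let $z\doteq2^{\nu^3}$, with the convention $z^\infty=0$.
Form the $k\times k$ matrix with a row $(i,a)$ for each head $i$ and each $0\leq a<k_i$, a column for each tail $j$, and entries $j^az^{w_{ij}}$.
The Laplace expansion along the groups of rows shows that its determinant is
\[
    \sum_{\varphi'}C_{\varphi'}\,z^{W(\varphi')},
\]
where $\varphi'$ ranges over the assignments with multiplicities $k_i$.
Up to sign, $C_{\varphi'}$ is a product of Vandermonde determinants, so it is an integer with $0<|C_{\varphi'}|\leq\nu^{k^2/2}<z$.
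By uniqueness, the determinant is divisible by $z^{W(\varphi)}$ but not by $z^{W(\varphi)+1}$.

Now replace one entry $w_{ij}$ by $\infty$.
If $\varphi(j)\neq i$, the previous statement remains true.
If $\varphi(j)=i$, the determinant becomes divisible by $z^{W(\varphi)+1}$.
By Lemma~\ref{lemma:det}, this gives a lean test of whether $(i,j)$ is in the forest.
Each class is decoded directly from $w$ and its own record, so the rounds do not produce nested calls.

Connectivity in the forest is decided by marking vertices, which takes $\nu$ bits.
An edge is on the path between two vertices exactly when its removal disconnects them, and the marks also give the direction in which it is traversed.
Adding the recorded differences $d_i-d_j=r_{ij}-w_{ij}$ along the path yields the required output.

\emph{Encoding.}
The encoder obtains the current forest by decoding the rounds already written.
It names each tree by its least vertex and finds its pick by scanning all pairs.
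To color a tree, it follows the pointers to the pair at which they cycle, and takes the parity of the number of steps to the member with the smaller name.
Each round is thus lean, and only the string is carried between rounds.
\end{proof}

\subsection{Coding procedure for the central path} \label{sec:code}

Let $v$ be a $1$-scale at $\mu$, and write $v_k=\Gamma^{d_k}$.
We first look for a tableau whose scaled entries are bounded, using the local search on volumes of \citet{knuth1985} and \citet{mehrmann2012}.
For $J\subseteq\{1,\dots,m\}$, define
\[
    \omega(J)\doteq\det(M_{JJ})\prod_{j\in J}\frac{\mu}{v_j^2}.
\]
Start from $J=\emptyset$, and replace $J$ by $J\triangle E$ whenever $|E|\leq2$ and $\omega(J\triangle E)>2\omega(J)$.
The search stops after $L^{O(1)}$ steps, since $1\leq\omega(J)\leq2^{L^{O(1)}}$.
The matrix $M_{JJ}$ remains nonsingular, so $|J|\leq n$ throughout and the search is lean.

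Fix the final set $J$, and let $I$ be its complement.
Solving \eqref{eq:central} for $\bar y_J$ gives
\begin{equation} \label{eq:tableau}
    \begin{pmatrix}\bar y_J\\ \bar s_I\end{pmatrix}
    =T\begin{pmatrix}\bar s_J\\ \bar y_I\end{pmatrix}+\beta,
    \quad
    T\doteq\begin{pmatrix}M_{JJ}^{-1}&-F\T\\ F&M_{II}-FM_{JI}\end{pmatrix},
    \quad
    \beta\doteq\begin{pmatrix}-M_{JJ}^{-1}h_J\\ h_I-Fh_J\end{pmatrix},
\end{equation}
where $F\doteq M_{IJ}M_{JJ}^{-1}$.
Both $T$ and $\beta$ depend only on $J$ and the data.
The diagonal blocks of $T$ are symmetric positive semidefinite, and $T_{ij}=-T_{ji}$ for $i\in I$, $j\in J$.

Let $t_k=v_k/\sqrt\mu$ for $k\in J$ and $t_k=\sqrt\mu/v_k$ for $k\in I$, and set
\[
    \tilde T_{kl}\doteq t_kT_{kl}t_l,\qquad\tilde\beta_k\doteq t_k\beta_k/\sqrt\mu.
\]
Define $\bar t$, $\bar T$ and $\bar\beta$ in the same way with $\bar s$ in place of $v$.
Corresponding entries of $\tilde T$ and $\bar T$ differ by a factor of at most $\Gamma^2$, and those of $\tilde\beta$ and $\bar\beta$ by a factor of at most $\Gamma$.
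Since $\bar y_k\bar s_k=\mu$, multiplying row $k$ of \eqref{eq:tableau} by $\bar t_k/\sqrt\mu$ gives
\begin{equation} \label{eq:rows}
    \sum_{l=1}^m\bar T_{kl}+\bar\beta_k=1,\quad k=1,\dots,m.
\end{equation}

\begin{definition} \label{def:anchor}
An index $k$ is an \emph{anchor} if $|\tilde\beta_k|\geq\Gamma^{-2}$ or $\tilde T_{kk}\geq\Gamma^{-6}$.
The bipartite graph $\mathcal{G}$ joins $i\in I$ and $j\in J$ if $|\tilde T_{ij}|\geq\Gamma^{-3}$.
\end{definition}

The next lemma is the reason why a scale can be compressed.
Its first claim implies that the data determine, up to a bounded error, the exponent of an anchor and the difference of exponents along an edge.
Its second claim shows that every exponent is reached in this way.

\begin{lemma} \label{lemma:rigid}
The following hold:
\begin{enumerate}
    \item $|\tilde T_{kl}|\leq2$ and $|\tilde\beta_k|\leq\Gamma^4$ for all $k,l$.
    \item Every connected component of $\mathcal{G}$ contains an anchor.
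\end{enumerate}
\end{lemma}

\begin{proof}
\textit{(i)} Tucker's formula for principal pivots \citep[\S4.1]{cottle1992} states that $\det T_{EE}$ is the principal minor of $M$ on $J\triangle E$ divided by $\det M_{JJ}$.
Hence $\det\tilde T_{EE}=\omega(J\triangle E)/\omega(J)\leq2$ for $|E|\leq2$.
Singletons give $\tilde T_{kk}\leq2$, which bounds all entries of the two positive semidefinite blocks.
For $i\in I$ and $j\in J$ we obtain $\tilde T_{ii}\tilde T_{jj}+\tilde T_{ij}^2\leq2$, which bounds the others.
Finally, \eqref{eq:rows} gives $|\bar\beta_k|\leq1+2m\Gamma^2\leq\Gamma^3$.

\textit{(ii)} Suppose that a component $C$ has no anchor, and add the equations \eqref{eq:rows} over $k\in C$.
The terms $\bar T_{ij}$ and $\bar T_{ji}$ with $i\in C\cap I$ and $j\in C\cap J$ cancel.
Consider the terms that remain in a row $k\in C$.
If $l$ is on the same side as $k$, then $|\tilde T_{kl}|\leq(\tilde T_{kk}\tilde T_{ll})^{1/2}\leq2\Gamma^{-3}$.
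If $l$ is on the other side, then $l\notin C$, and so $|\tilde T_{kl}|<\Gamma^{-3}$.
In both cases $|\bar T_{kl}|\leq2/\Gamma$.
Also, $|\bar\beta_k|<1/\Gamma$.
We conclude that $|C|\leq2(m+1)|C|/\Gamma\leq|C|/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:code}]
The encoder computes $J$ as above.
It then builds a set $V\supseteq J$, with $|V|\leq2|J|$, in which every vertex is connected to an anchor within $V$.
Start from $V=\emptyset$.
While $J\not\subseteq V$, add the vertices of a shortest path in $\mathcal{G}$ from the set $J\setminus V$ to the union of the anchors and $V\cap J$.
Such a path exists by Lemma~\ref{lemma:rigid}.
It has at most two edges, because a third vertex belongs to $J$ and, by minimality, must already be in $V$.
The path can therefore be found by enumeration, and it adds one vertex of $J$ and at most one of $I$.

On the subgraph induced by $V$, set $w_{ij}\doteq-\lfloor\log_\Gamma|T_{ij}|\rfloor$, with $w_{ij}=\infty$ if $T_{ij}=0$.
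Since $\tilde T_{ij}=T_{ij}v_j/v_i$, we have
\[
    w_{ij}+d_i-d_j=-\lfloor\log_\Gamma|\tilde T_{ij}|\rfloor.
\]
This number is nonnegative by Lemma~\ref{lemma:rigid}, and it is at most $3$ exactly on the edges of $\mathcal{G}$.
Thus Lemma~\ref{lemma:forest} applies, after numbering the elements of $V$ in increasing order.

The code $\zeta$ consists of:
\begin{enumerate}
    \item the sets $J$ and $V$;
    \item the string of Lemma~\ref{lemma:forest}, omitted if $V$ is empty;
    \item for each $k\in V$, whether it is an anchor and, if so, the name of a quantity $|\tilde\beta_k|$ or $\tilde T_{kk}$ that reaches its threshold, together with the integer part of its logarithm in base $\Gamma$.
\end{enumerate}
The integer in \textit{(iii)} lies between $-6$ and $4$.
By \eqref{eq:subset}, the code has $O(n\log(2+m/n))$ bits.

The decoder recomputes $T$, $\beta$ and $w$ from $J$ and $V$.
A quantity named in \textit{(iii)} is a known nonzero number multiplied by $\Gamma^{\pm d_k}$ or $\Gamma^{\pm2d_k}$, with known sign.
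The recorded integer therefore determines $d_k$ exactly.
Lemma~\ref{lemma:forest} then gives $d_k$ for every $k\in V$.
For $j\in J$, the decoder outputs $v_j$.

For $i\in I$, it outputs the largest power of $\Gamma$ not exceeding
\[
    U_i\doteq\max\Big\{|\beta_i|,\ \sqrt{\mu T_{ii}},\ \max_{j\in J}|T_{ij}|v_j\Big\},
\]
which it finds by comparing squares.
We have $U_i/v_i=\max\{|\tilde\beta_i|,\tilde T_{ii}^{1/2},\max_{j\in J}|\tilde T_{ij}|\}$.
By Lemma~\ref{lemma:rigid}\textit{(i)}, this is at most $\Gamma^4$.
By Lemma~\ref{lemma:rigid}\textit{(ii)}, $i$ is an anchor or has a neighbor in $\mathcal{G}$, so it is at least $\Gamma^{-3}$.
As $v_i$ is a power of $\Gamma$, the output lies in $[\Gamma^{-3}v_i,\Gamma^4v_i]$.
The decoded vector is thus a $5$-scale.
Both procedures are fixed compositions of lean steps and of loops that carry $O(S)$ bits.
\end{proof}

\section{Application to model predictive control} \label{sec:mpc}

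Consider a linear MPC controller with $n_u$ bounded inputs, a convex quadratic cost, control horizon $N_c$ and prediction horizon $N_p$.
Its condensed form is a box-constrained problem with $n=n_uN_c$ variables, in which $c$ is an affine function of the measured state and the reference.
Suppose that the condensed matrices are rational and held in read-only memory, and that the measurement and the reference are read-only inputs during the solve.
The vector $c$ can then be recomputed on demand.
By Theorem~\ref{theo:main}, the exact control action is obtained in polynomial time with $O(n_uN_c+\log L)$ bits of working memory.
This holds for every measurement of the given format, including those on the boundary between critical regions, and however ill-conditioned the Hessian is.

With $n_c$ additional linear state constraints at each stage, we have $m=2n_uN_c+n_cN_p$, and the bound becomes
\[
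    O\left(n_uN_c\log\Big(2+\frac{n_cN_p}{n_uN_c}\Big)+\log L\right).
\]
Infeasibility is detected within the same bounds.

These statements are asymptotic.
The algorithm replaces storage by a great deal of recomputation, and it offers no practical advantage on small problems such as the four-variable case study of \citet{krupa2023}.

\section{Conclusions} \label{sec:conclusions}

We have proved that convex QP problems with read-only rational data can be solved exactly, in deterministic polynomial time, with $O(n\log(2+m/n)+\log L)$ bits of working memory.
For box constraints this is a constant number of bits per variable plus a logarithmic term.
The $\log(\kappa/\epsilon)$ stored bits per variable in fixed-point certificates are therefore a cost of the solvers being certified, and are not required in order to solve the problem in polynomial time.
It remains open whether the same memory is compatible with a polynomial of small degree, and whether $o(n)$ bits suffice for box-constrained problems with data of length polynomial in $n$.

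\appendix
\section{Proofs and auxiliary lemmas} \label{app:proofs}

The first proof uses the path recursion of \citet{mcnaughton1960}, Newton's iteration for inverses, the register programs of \citet{benor1992}, and the passage from traces to determinants used by \citet{csanky1976}.
The nested inversions of block elimination are interleaved, so that the number of blocks and the number of Newton steps add up in the depth of the formula.

\begin{proof}[Proof of Lemma~\ref{lemma:det}]
Let $Z$ be the matrix, $G=\lceil\log\Lambda\rceil$ and $a=\lceil\nu/G\rceil$.
To compute the traces of its powers, pad $Z$ with zeros and divide it into $G\times G$ blocks $Z_{ij}$ of order $a$.

\emph{A shallow formula.}
Define matrices of formal power series in $t$ by $P^0_{ij}=tZ_{ij}$ and
\[
    X^g=(\mathrm{Id}-P^{g-1}_{gg})^{-1},\qquad
    P^g_{ij}=P^{g-1}_{ij}+P^{g-1}_{ig}X^gP^{g-1}_{gj},\qquad g=1,\dots,G.
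\]
By induction, $P^g_{ij}$ is the sum of the products of blocks of $tZ$ along all walks of positive length from $i$ to $j$ whose intermediate indices are at most $g$.
In particular, $P^G=\sum_{k\geq1}t^kZ^k$.

For $r\geq0$, define matrices of polynomials by $P^{0,r}_{ij}=tZ_{ij}$, $X^{g,0}=\mathrm{Id}$ and
\begin{align*}
    X^{g,r}&=2X^{g,r-1}-X^{g,r-1}(\mathrm{Id}-P^{g-1,r}_{gg})X^{g,r-1}\qquad(r\geq1),\\
    P^{g,r}_{ij}&=P^{g-1,r}_{ij}+P^{g-1,r}_{ig}X^{g,r}P^{g-1,r}_{gj}.
\end{align*}
If $X=E^{-1}$, then $X-(2X'-X'EX')=(X-X')E(X-X')$ for every $X'$.
Induction on $g+r$ thus gives $X^{g,r}\equiv X^g$ and $P^{g,r}\equiv P^g$ modulo $t^{2^r}$.

Take the least $r$ with $2^r>\nu$.
Two levels of the recursion decrease $g+r$ by at least one.
Hence each block of $P^{G,r}$ is given by a formula of depth $\Delta=O(G+r)=O(\log\Lambda)$, with binary sums and products and with leaves $\pm\mathrm{Id}$ and $tZ_{ij}$.
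Its degree in $t$ is at most $2^\Delta$.

\emph{Evaluation modulo a prime.}
Let $p>1+\max\{2^\Delta,\nu^2\}$ be a prime with $O(\log\Lambda)$ bits, and fix $t\in\F_p$.
We use three registers in $\F_p^a$, which occupy $O(a\log p)=O(\nu+\log\Lambda)$ bits.
For a formula $Y$, we implement the update $R_1\gets R_1\pm YR_2$, leaving $R_2$ and $R_3$ unchanged, for any naming of the registers and any initial contents.
A leaf is handled entry by entry, and a sum by two successive updates.
For $Y=Y_1Y_2$ we execute
\[
    R_3\gets R_3+Y_2R_2,\quad R_1\gets R_1\pm Y_1R_3,\quad
    R_3\gets R_3-Y_2R_2,\quad R_1\gets R_1\mp Y_1R_3.
\]
There are at most $4^\Delta=\Lambda^{O(1)}$ leaf updates.
The stack holds only the number of the current instruction at each level, which is $O(\Delta)$ bits in total.
The current subformula, sign and register names are recomputed by descending from the root.
Starting with a unit vector in $R_2$ and zero in $R_1$, we obtain any entry of $P^{G,r}$ at the value $t$.

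\emph{The determinant.}
For a polynomial $\pi$ over $\F_p$ of degree less than $p-1$, and $0\leq k<p-1$, the coefficient of $t^k$ is $-\sum_{t\neq0}\pi(t)t^{-k}$.
This gives $\operatorname{tr}(Z^k)$ modulo $p$ for $1\leq k\leq\nu$.
From the identity $\det(\mathrm{Id}-tZ)=\exp(-\sum_{k\geq1}\operatorname{tr}(Z^k)t^k/k)$, the number $(-1)^\nu\det Z$ is the coefficient of $t^\nu$ in
\[
    \sum_{j=0}^{\nu}\frac{1}{j!}\Big(-\sum_{k=1}^{\nu}\operatorname{tr}(Z^k)\frac{t^k}{k}\Big)^j.
\]
This polynomial has degree at most $\nu^2$, and its denominators are invertible modulo $p$.
We extract the coefficient in the same way, recomputing each trace when it is needed.

Finally, $|\det Z|\leq2^\Lambda$.
The first $\Lambda+2$ primes above $1+\max\{2^\Delta,\nu^2\}$ have $O(\log\Lambda)$ bits, and the residues modulo these primes determine $\det Z$.
The Chinese remainder formula is evaluated by Theorem~\ref{theo:arithmetic}, with the residues recomputed on demand.
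\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:step}]
Consider the dual function $\Phi(y)=\min_x\{g(x)-\sum_iy_i\psi_i(x)\}$.
It is a concave quadratic with Hessian $-N$, where $N_{ij}=\nabla\psi_i\T H^{-1}\nabla\psi_j$.
Its $i$-th partial derivative is $-\psi_i$ evaluated at the inner minimizer.
At the multipliers of a basis $B$, its value is $g(x^B)$.

For $C\subseteq B$ and $t\in\R$, let $y^C(t)$ maximize $\Phi$, without sign constraints, over the vectors supported on $C\cup\{k\}$ with $y_k=t$.
Since $N_{CC}$ is positive definite, $y^C(t)$ is unique and affine in $t$.
The function $\theta_C(t)\doteq\frac{d}{dt}\Phi(y^C(t))=\partial_k\Phi(y^C(t))$ is affine, with slope
\[
    -\big(N_{kk}-N_{kC}N_{CC}^{-1}N_{Ck}\big)\in[-N_{kk},0].
\]
The slope is nonzero exactly when the gradients indexed by $C\cup\{k\}$ are linearly independent.
Let $t_1(C)$ be the zero of $\theta_C$, or $\infty$ if its slope is zero.
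Let $t_2(C)$ be the smallest zero of a strictly decreasing component of $y^C$, or $\infty$ if there is no such component.

Start with $C=B$ and $t=0$, where $y^C(0)\geq0$ and $\theta_C(0)=-\psi_k(x^B)>0$.
We maintain $y^C(t)\geq0$ and $\theta_C(t)>0$, which imply $t_1(C),t_2(C)\geq t$.
These two values cannot both be infinite, since $\Phi$ would then be unbounded on $y\geq0$ although the constraints are feasible.
If $t_2(C)<t_1(C)$, move to $t=t_2(C)$ and delete from $C$ an index that attains it.
That component is zero, so its deletion does not change $y^C(t)$.
Otherwise, move to $t=t_1(C)$ and output $B'=C\cup\{k\}$.
At that point the multipliers are nonnegative, the gradients are independent, and the partial derivatives of $\Phi$ indexed by $B'$ vanish.
Hence $B'$ is a basis.

Along this continuous path, $\theta$ decreases from $-\psi_k(x^B)$ to $0$ at a rate of at most $N_{kk}$.
The increase of $\Phi$ is $\int\theta\,dt\geq\psi_k(x^B)^2/(2N_{kk})$, as claimed.
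There are at most $n$ deletions.
Every decision depends only on $C$ and $k$, so $t$ need not be stored and the procedure is lean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We consider three cases of increasing generality.
Each auxiliary problem below is produced by a lean procedure, has length $L^{O(1)}$, and has at most one additional variable and one additional constraint.
This changes $S$ by at most a constant factor.

\emph{Case 1: Assumption~\ref{ass:start} holds.}
We claim that, at the start and after every pass of Algorithm~\ref{alg:main}, $\zeta$ is the code of a $1$-scale at $\mu$.
Initially this is Lemma~\ref{lemma:path}\textit{(i)}.
If it holds before a pass, then $\Dec_\mu(\zeta)$ is a $5$-scale at $\mu$ by Theorem~\ref{theo:code}.
It is thus an $8$-scale at $\mu/\Gamma^2$ by Lemma~\ref{lemma:path}\textit{(ii)}, and Theorem~\ref{theo:refine} restores the claim.
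There are $O(\lambda)$ passes, each is lean, and they carry $O(S)$ bits.
On exit, Lemma~\ref{lemma:path}\textit{(iii)} identifies the constraints active at $x^*$.
The set $B$ is built greedily and has at most $n$ elements.
It defines the same affine space as the full active set, so the output, obtained from one linear system of order at most $2n$, is $x^*$.

\emph{Case 2: $Q$ is positive definite.}
If \eqref{eq:QP} is feasible, it has a multiplier vector $y^*$ supported on linearly independent rows of $A$.
Cramer's rule gives a number $\rho=2^{L^{O(1)}}$, depending only on $L$, with $\one\T y^*\leq\rho$.
Consider
\[
    \min_{x,\xi}\;f(x)+\frac{\xi^2}{2\alpha^2}+\rho\,\xi
    \quad\text{s.t.}\quad Ax+\xi\one\geq b,\quad\xi\geq0.
\]
The column of $\xi$ in the constraint matrix is $\one$.
The matrix $M$ of this problem is $\alpha^2\one\one\T$ plus $AQ^{-1}A\T$ bordered by zeros.
Assumption~\ref{ass:start} therefore holds if $\alpha=2^{L^{O(1)}}$ is a power of the new $\Gamma$ such that $\alpha^2/2$ bounds the entries of $AQ^{-1}A\T$ in absolute value.
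We solve the problem by Case~1.
If \eqref{eq:QP} is feasible, then $(x^*,0)$ satisfies the KKT conditions with multipliers $(y^*,\rho-\one\T y^*)$, and so it is the unique solution.
If \eqref{eq:QP} is infeasible, the solution has $\xi>0$.

\emph{Case 3: $Q$ is positive semidefinite.}
Clear the denominators so that the data are integers, and replace $Q$ by $Q+\varepsilon\,\mathrm{Id}$ with $\varepsilon>0$.
For any set of linearly independent rows of $A$, the KKT system with these rows imposed as equalities is nonsingular.
Its determinant, and the Cramer numerators of its multipliers and of all the slacks, are polynomials in $\varepsilon$ with integer coefficients bounded by $2^{L^{O(1)}}$.
By Cauchy's root bound, there is a rational $\varepsilon_0=2^{-L^{O(1)}}$, depending only on $L$, such that each of these polynomials is identically zero or has no root in $(0,\varepsilon_0]$.

Apply Case~2 with $\varepsilon=\varepsilon_0$, which decides feasibility.
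Suppose that the problem is feasible, and let $x_\varepsilon$ be the regularized solution.
A set of independent rows that satisfies the KKT conditions at $\varepsilon_0$ does so on all of $(0,\varepsilon_0]$, with the same active set.
Let $B$ be a maximal independent subset of the constraints active at $x_{\varepsilon_0}$.
On this interval, $x_\varepsilon$ is the solution of the KKT system for $B$, which is a rational function of $\varepsilon$.
Using Corollary~\ref{cor:algebra}\textit{(iii)}, we compare the lowest-order terms of its numerators and denominator.
This decides whether $x_\varepsilon$ has a finite limit as $\varepsilon\to0^+$, and gives the limit exactly if it exists.

For every feasible $x$,
\[
    f(x_\varepsilon)+\tfrac{\varepsilon}{2}\|x_\varepsilon\|^2\leq f(x)+\tfrac{\varepsilon}{2}\|x\|^2.
\]
A finite limit is therefore optimal, and we output it.
Conversely, if an optimal solution $x$ exists, the same inequality gives $\|x_\varepsilon\|\leq\|x\|$, so the limit is finite.
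If the limit is not finite, \eqref{eq:QP} thus has no optimal solution.
It is then unbounded, because a quadratic function that is bounded below on a nonempty polyhedron attains its minimum there \citep{frank1956}.
\end{proof}

\end{document}
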